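\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{Improvable Knapsack Problems with an Unknown Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an improvable knapsack problem, money can be spent to make items lighter. Suppose that this money arrives over time and that improvements cannot be undone. Which items should be improved first, if the profit is to be close to optimal for every budget?

For items of small profit, we compute one plan that attains $0.82$ of the optimum at all budgets, and we show that more than $\sqrt3/2\approx0.866$ is impossible. For two budgets the exact ratio is $8/9$, and full profit costs exactly a factor $e$ in the budget. For unit improvement costs and arbitrary items we attain ratio $1/2$ and give a PTAS for the best plan.
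\end{abstract}

\section{Introduction}

Goerigk, Sabharwal, Sch\"obel and Sen \cite{gsss} study a knapsack problem in which a second budget $C$ pays for reductions of the item weights. Their algorithms need to know $C$. Money for upgrades, however, often comes in instalments of unknown total. The knapsack can be repacked after each instalment, but money already spent is gone, and the best improvements for a small budget may be useless for a larger one. We ask how much is lost by following a single plan of improvements for all budgets. We have not found this question in the literature on improvable problems.

The closest earlier work is on incremental maximization. We write all ratios as numbers at most $1$. Bernstein, Disser, Gro\ss{} and Himburg \cite{bdgh} order a ground set so that every prefix is nearly the best set of its size, and obtain ratio $1/2.618\approx0.382$ for a large class of objectives. One of their examples is a knapsack objective. It is our problem with unit costs when no item fits unimproved, and we know of no better deterministic bound for it. For the whole class, no deterministic ratio above $1/2.246\approx0.445$ is possible, while randomization gives $0.564$ \cite{dksw}.

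For submodular objectives, Bienkowski et al.\ \cite{bbb} recently reached $0.728$ and ruled out ratios above $0.8$. Our objective is not submodular. Elements of unequal cost are treated in \cite{dklw}, with ratios that depend on the spread of their values.

Megow and Mestre \cite{mm} compute nearly instance-optimal packing orders for a knapsack of unknown capacity. In our terms, this is the case in which the capacity and all improved weights are zero, so that an improved item is never displaced.

{\bf Contributions and outlook.} Table~\ref{tab} lists our results. All plans are deterministic. The first three rows hold for discrete and continuous improvements with any number of levels. The fourth raises the ratio for the knapsack objective of \cite{bdgh} beyond what is possible for their general class. In the second and fourth rows we do not determine the exact constant.

\begin{table}[htbp]
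\centering
\begin{tabular}{l|l|c|c}
instances & requirement & attained & limit\\ \hline
small items & two given budgets & $8/9$ & $8/9$\\
small items & all budgets & $0.82$ & $\sqrt3/2$\\
small items & full profit with budget $\alpha C$ & $\alpha=e$ & $\alpha=e$\\ \hline
unit costs & all budgets & $1/2$ & $\sqrt{2/5}$\\ \hline
unit costs, or all items fit & best plan for the instance & \multicolumn{2}{c}{PTAS}
\end{tabular}
\caption{Overview. ``Small items'' means up to a relative error that vanishes with the ratio of the largest item profit to the optimum.}\label{tab}
\end{table}

Several tools are borrowed. Randomly shifted geometric grids, and the constant $e$, come from online bidding and incremental minimization \cite{ckny,lnrw}. To obtain $0.82$, we place the grid on the marginal value of money instead of on the budget, and we remove the randomness by letting all shifts share the knapsack. Our backward rounding arguments follow the proof of the Steinitz lemma in \cite{gs}. The hard instances resemble the region instances of \cite{bdgh}, adaptive phase lengths appear in \cite{dksw,bbb}, and guessing large items before solving an LP is as in \cite{fc}.

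Section~\ref{sec:model} defines plans. Sections~\ref{sec:general} and~\ref{sec:unit} treat general and unit costs, Section~\ref{sec:ptas} gives the PTAS, and Section~\ref{sec:end} discusses extensions.

\section{Improvement Plans}\label{sec:model}

As in \cite{gsss}, there is a capacity $B$, and each item $i\in\{1,\dots,n\}$ has a profit $p_i>0$, weights $w_i^0\ge\dots\ge w_i^{j(i)}\ge0$ and costs $0=c_i^0<\dots<c_i^{j(i)}$. We delete all items with $w_i^{j(i)}>B$ and put $\pmax=\max_ip_i$. Running times refer to rational data.

Let $W_i(z)$ be the weight of item $i$ after the amount $z$ has been spent on it. For {\it discrete} improvements, $W_i(z)=\min\{w_i^\ell:c_i^\ell\le z\}$. For {\it continuous} improvements, $W_i(z)$ is the least weight of a convex combination of levels that costs at most $z$. In that case $W_i$ is convex, and linear between consecutive $c_i^\ell$. For an investment $z\in\R^n_{\ge0}$ of cost $|z|=\sum_iz_i$, put
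\[
F(z)=\max\Big\{\sum_{i\in S}p_i:\ \sum_{i\in S}W_i(z_i)\le B\Big\},\qquad
\OPT(C)=\max_{|z|\le C}F(z).
\]
Thus $\OPT(C)$ is the optimal value of problem (iK) of \cite{gsss}.

\begin{ntn}
\begin{itemize}
\item A {\it plan} is a coordinatewise nondecreasing map $C\mapsto z(C)$ with $|z(C)|\le C$. It has {\it ratio} $\rho$ if $F(z(C))\ge\rho\,\OPT(C)$ for all $C\ge0$.
\item Investments $z^1\le\dots\le z^T$ and budgets $C_1\le\dots\le C_T$ with $|z^t|\le C_t$ define a plan: $z(C)=z^t$ for the last $t$ with $C_t\le C$, and $z(C)=0$ if there is none.
\item An instance has {\it unit costs} if improvements are discrete and $j(i)=c_i^1=1$ for all $i$.
\end{itemize}
\end{ntn}

No positive ratio holds for all instances. Take $B=0$ and two items that can be improved from weight $1$ to weight $0$, with costs $1,2$ and profits $1,M$. A plan of positive ratio must buy the first at $C=1$, and then has ratio at most $1/M$ at $C=2$. Guarantees for general costs therefore need an error term in $\pmax$.

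\section{General Improvement Costs}\label{sec:general}

\subsection{Fractional Plans}

We compare plans with the LP relaxation
\[
g(C)=\max\Big\{\sum_{i,\ell}p_ix_{i\ell}:\ \sum_{i,\ell}w_i^\ell x_{i\ell}\le B,\ \sum_{i,\ell}c_i^\ell x_{i\ell}\le C,\ \sum_\ell x_{i\ell}\le1\ \forall i,\ x\ge0\Big\}.
\]
We have $g\ge\OPT$. The function $g$ is concave, nondecreasing, piecewise linear and eventually constant.

Fix a number $T$ of stages. A {\it history} of item $i$ consists of amounts $0\le z_i^1\le\dots\le z_i^T$ and packing decisions $a_i^1,\dots,a_i^T\in\{0,1\}$. A {\it fractional plan} gives each item a distribution on finitely many histories. Its cost, weight and profit at stage $t$ are the expectations of
\[
\sum_iz_i^t,\qquad\sum_ia_i^tW_i(z_i^t),\qquad\sum_ia_i^tp_i .
\]
An item is {\it fractional} if it has more than one history of positive probability.

The histories of item $i$ with amounts in $\{c_i^0,\dots,c_i^{j(i)}\}$ are the paths of a layered graph with nodes $(t,\ell,a)$. A fractional plan on such histories is a unit flow for each item, and its costs, weights and profits are linear in these flows. Given bounds on these quantities, we can therefore find such a plan, if one exists, by an LP of polynomial size followed by a path decomposition. We call this the {\it history LP}.

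\begin{lemma}\label{lem:round}
From a fractional plan we can compute, in polynomial time, one history per item such that at every stage $t$ the cost and weight do not increase and the profit drops by at most $3t\pi_t$. Here $\pi_t\le\pmax$ is the largest profit of a fractional item packed at stage $t$ with positive probability, or $0$ if there is none.
\end{lemma}

\begin{proof}
For $t=T,T-1,\dots,1$ we do the following.
\begin{enumerate}
\item[(1)] Consider all distributions on the current histories that preserve the cost, weight and profit of stages $1,\dots,t$, and move to a vertex of this polytope. There are $n+3t$ equations and each item needs a positive variable. Hence at most $3t$ items remain fractional.
\item[(2)] In all histories of these items, set $a_i^s=0$ and $z_i^s=z_i^{t-1}$ for $s\ge t$, where $z_i^0=0$. Merge equal histories.
\end{enumerate}
When round $t$ starts, no fractional item is packed or receives money after stage $t$. Step (1) preserves the total cost of these items at stage $t$, so it changes none of the three quantities at any stage. Step (2) increases no cost or weight. It changes the profit only at stage $t$, and by at most $3t\pi_t$. After round $1$ no item is fractional. The equations in (1) always have their original right-hand sides, so all numbers have polynomial size.
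\end{proof}

A {\it schedule} is a nondecreasing function $k:\R\to\R_{\ge0}$ that is integrable at $-\infty$. We put
\[
K(u)=\int_{-\infty}^uk(v)\,dv,\qquad V(u)=\int_{u-1}^ug(k(v))\,dv.
\]
Informally, at time $v$ we buy a share $dv$ of an optimal solution for budget $k(v)$. We pay for all shares, and we pack those of the last time unit.

\begin{lemma}\label{lem:schedule}
For every schedule and all $u_1\le\dots\le u_T$, the history LP has a solution whose stage $t$ has cost at most $K(u_t)$, weight at most $B$ and profit $V(u_t)$.
\end{lemma}

\begin{proof}
Let $x(C)$ be an optimal solution for $g(C)$, chosen piecewise linear in $C$. Draw $\theta$ uniformly from $[0,1)$. For each integer $m$, item $i$ draws level $\ell$ with probability $x_{i\ell}(k(\theta+m))$, and no level with the remaining probability. Put $m_t=\lfloor u_t-\theta\rfloor$. Let $z_i^t$ be the largest cost of a level drawn for some $m\le m_t$, or $0$ if there is none. Let $a_i^t=1$ exactly if a level was drawn for $m_t$.

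Bounding the maximum by the sum shows that the expected cost is at most $K(u_t)$. A packed item weighs no more than its level drawn for $m_t$, so the expected weight is at most $B$. Since $\theta+m_t$ is uniform on $(u_t-1,u_t]$, the expected profit is $V(u_t)$.
\end{proof}

\subsection{Choosing the Schedule}

We let the price of money fall exponentially and always buy the solution that is optimal at the current price.

\begin{lemma}\label{lem:price}
Let $L=0.865$, and let $k(u)$ be the total length of the linear pieces of $g$ with slope greater than $e^{-Lu}$. Then $V(u)\ge0.82\,g(K(u))$ for all $u$.
\end{lemma}

\begin{proof}
Put $\rho=0.82$ and $\sigma=e^{-Lu}$. Let the pieces of slope greater than $\sigma$ have lengths $b_j$ and slopes $s_j=\sigma e^{d_j}$. Piece $j$ counts towards $k(v)$ exactly when $v>u-d_j/L$. Hence
\[
K(u)=\sum_jb_j\frac{d_j}L,\qquad V(u)=g(0)+\sum_jb_js_j\min\Big\{1,\frac{d_j}L\Big\}.
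\]
Integrating $\rho g'\le\sigma+(\rho g'-\sigma)^+$ from $0$ to $K(u)$ gives
\[
\rho\,g(K(u))\le g(0)+\sigma K(u)+\sum_jb_j(\rho s_j-\sigma)^+.
\]
Comparing the terms of each piece, it suffices to show that for all $d>0$
\begin{equation}\label{eq:key}
\min\Big\{1,\frac dL\Big\}-\frac dLe^{-d}\ \ge\ (\rho-e^{-d})^+.
\end{equation}

Let $d\le L$. The left side is $\frac dL(1-e^{-d})\ge0$. It falls short of $1-e^{-d}$ by
\[
\Big(1-\frac dL\Big)(1-e^{-d})\le\frac{L-d}L\cdot\frac{2d}{2+d}\le0.18 .
\]
The first inequality is equivalent to $\tanh(d/2)\le d/2$. The second is equivalent to $2d^2-1.82Ld+0.36L\ge0$, which holds because $1.82^2L<2.88$.

Let $d\ge L$. Then $\rho-e^{-d}>0$, and the left side falls short of $1-e^{-d}$ by $(d/L-1)e^{-d}$. This is largest at $d=L+1$, where it equals $e^{-1-L}/L<0.155/0.865<0.18$. So \eqref{eq:key} holds in both cases.
\end{proof}

The schedule is needed only to show that an LP is feasible. The plan itself is computed by Algorithm~\ref{alg}.

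\begin{algorithm}[ht]
\caption{A plan for general costs}\label{alg}
\begin{algorithmic}[1]
\Require An instance, and $(\alpha,\rho)=(1,0.82)$ or $(\alpha,\rho)=(e,1)$.
\State For all $t\ge1$ with $t^2\pmax\le\max g$, let $C_t=\min\{C:g(C)\ge t^2\pmax\}$.
\State Solve the history LP with cost at most $\alpha C_t$, weight at most $B$ and profit at least $\rho t^2\pmax$ at stage $t$.
\State Round the solution by Lemma~\ref{lem:round}.
\State \Return the plan given by the investments $z^t$ and the budgets $\alpha C_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance and both choices of $(\alpha,\rho)$, Algorithm~\ref{alg} returns a plan with
\[
F(z(\alpha C))\ \ge\ \rho\,\OPT(C)-6\sqrt{\pmax\OPT(C)}\qquad\text{for all }C\ge0.
\]
It runs in polynomial time, where for $\rho=1$ we use any rational $\alpha\ge e$.
\end{theorem}

\begin{proof}
We first check that the LP is feasible, using Lemma~\ref{lem:schedule}. If $g$ is constant, take $k=0$. Otherwise, for $(1,0.82)$ take the schedule of Lemma~\ref{lem:price}. Its function $K$ is continuous, initially zero and unbounded, so we can choose nondecreasing $u_t$ with $K(u_t)=C_t$.

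For $(e,1)$, choose $u_0$ with $e^{u_0}\le C_t$ for all positive $C_t$. Put $k(u)=e^u$ for $u\ge u_0$ and $k(u)=0$ otherwise. Take $u_t=1+\ln C_t$ if $C_t>0$, and $u_t=u_0$ if $C_t=0$. Then $K(u_t)\le eC_t$ and $V(u_t)\ge g(C_t)$.

There are at most $\sqrt n$ stages, so the running time is polynomial. Now fix $C$ and let $t=\lfloor\sqrt{\OPT(C)/\pmax}\rfloor$. The claim is trivial for $t=0$. For $t\ge1$ we have $C_t\le C$ and $t^2\pmax\ge\OPT(C)-3t\pmax$. Therefore
\[
F(z(\alpha C))\ge\rho t^2\pmax-3t\pmax\ge\rho\,\OPT(C)-6t\pmax.\qedhere
\]
\end{proof}

If there are only two possible budgets, we can do better.

\begin{theorem}\label{thm:two}
For $0<C_1<C_2$ we can compute, in polynomial time, a plan with $F(z(C_t))\ge\frac89\OPT(C_t)-6\pmax$ for $t=1,2$.
\end{theorem}

\begin{proof}
Let $q=C_2/C_1$ and $r=g(C_2)/g(C_1)$. By concavity, $1\le r\le q$. Put $a=1-r/q$ and $\xi=4a/(1+3a)\in[0,1]$. Let $k$ be $0$ on $(-\infty,0)$, $C_1$ on $[0,\xi)$ and $C_2$ afterwards. For $u_1=\xi+(1-\xi)/q$ and $u_2=\xi+1-\xi/q$ we have $K(u_t)=C_t$ and
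\[
1-\frac{V(u_1)}{g(C_1)}\le(1-\xi)a,\qquad
1-\frac{V(u_2)}{g(C_2)}=\xi(1-a)\frac{r-1}{r^2}\le\frac{\xi(1-a)}4 .
\]
Both bounds equal $a(1-a)/(1+3a)$, which is at most $1/9$ because $(3a-1)^2\ge0$. Now apply Lemmas~\ref{lem:schedule} and~\ref{lem:round}.
\end{proof}

\subsection{Limits for Small Items}

Let $0=k_0<k_1<\dots<k_m$ and $g_1,\dots,g_m>0$ be fixed, and let $N\to\infty$. We take $B=1$ and $m$ classes of items. Class $j$ has $n_j=\lceil Nk_j\rceil$ items of profit $g_j/n_j$. Each can be improved from weight $1$ to weight $1/n_j$ at cost $1$. Then $\OPT(n_j)\ge g_j$ and $\pmax\to0$. Improvements may be discrete or continuous.

\begin{lemma}\label{lem:dual}
Let $\lambda_t,\theta_t\ge0$ and $\Pi_1\ge\dots\ge\Pi_m\ge0$ satisfy
\begin{equation}\label{eq:dual}
\sum_{t=s}^m\lambda_t(g_j-\theta_t)^+\le k_j\Pi_s\qquad\text{for all }s,j.
\end{equation}
Then, for fixed $\alpha>0$ and uniformly over all plans,
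\[
\sum_t\lambda_tF(z(\alpha n_t))\le\sum_t\lambda_t\theta_t+\alpha\sum_t\Pi_t(k_t-k_{t-1})+o(1).
\]
\end{lemma}

\begin{proof}
Let $\mu_{jt}n_j$ be the amount spent on class $j$ at budget $\alpha n_t$, and put $\mu_{j0}=0$. Consider a packing at this budget with $\nu_jn_j$ items of class $j$. An item $i$ of this class weighs at least $1/n_j$ and at least $1-z_i$. Hence $\sum_j\nu_j\le1$ and $\nu_j\le\mu_{jt}+1/n_j$, and so
\[
F(z(\alpha n_t))\le\theta_t+\sum_j(g_j-\theta_t)^+\mu_{jt}+o(1).
\]
Multiply by $\lambda_t$, sum over $t$, and write $\mu_{jt}$ as the sum of its nonnegative increments. With $M_s=\sum_jk_j\mu_{js}$ and $\Pi_{m+1}=0$, condition \eqref{eq:dual} bounds the total of the middle terms by
\[
\sum_s\Pi_s(M_s-M_{s-1})=\sum_s(\Pi_s-\Pi_{s+1})M_s .
\]
The budget gives $M_s\le\alpha n_s/N=\alpha k_s+o(1)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:limits}
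For each statement below there are instances of the above form in which, as $N\to\infty$, every plan satisfies the statement for some $C\in\{n_1,\dots,n_m\}$.
\begin{enumerate}
\item[a)] $F(z(C))\le(8/9+o(1))\,\OPT(C)$, with $m=2$.
\item[b)] $F(z(C))\le(\sqrt3/2+\eps)\,\OPT(C)$, for any given $\eps>0$.
\item[c)] $F(z(\alpha C))\le(1-\delta)\,\OPT(C)$, for any given $\alpha<e$ and some $\delta=\delta(\alpha)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Take $(k_1,k_2)=(1,3)$, $(g_1,g_2)=(1,2)$, $\lambda=(1,1)$, $\theta=(0,1)$ and $\Pi=(1,1/3)$. Then \eqref{eq:dual} holds. The two profits sum to at most $8/3+o(1)$, whereas $g_1+g_2=3$.

b) Put $r=1+\sqrt3$, $q=r+2$ and
\[
g_j=r^j,\quad k_j=q^j,\quad\lambda_t=r^{-t},\quad\theta_t=r^{t-1},\quad\Pi_s=(1-1/r)q^{-s}.
\]
The left side of \eqref{eq:dual} vanishes for $j<s$. For $j=s+d$ it equals $H_d=\sum_{i=0}^d(r^i-1/r)$. We have $H_0=1-1/r$ and $H_{d+1}=rH_d+(d+2)(1-1/r)$. Since $d+2\le2q^d$, induction gives $H_d\le(1-1/r)q^d$, which is \eqref{eq:dual}. By Lemma~\ref{lem:dual}, the average of $F(z(n_t))/g_t$ over $t$ is at most
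\[
\frac1r+\Big(1-\frac1r\Big)\Big(1-\frac1q\Big)+\frac1m+o(1)=\frac{\sqrt3}2+\frac1m+o(1).
\]
Choose $m>1/\eps$.

c) For $0<\eta<1<q$, put $H=q/(e\ln q)$ and
\[
g_j=1-\eta^j,\quad k_j=q^j,\quad\lambda_t=\eta^{1-t},\quad\theta_t=1-\eta^{t-1},\quad\Pi_s=Hq^{-s}.
\]
The left side of \eqref{eq:dual} again vanishes for $j<s$. For $j=s+d$ it is at most $d+1\le Hq^d$, because $xq^{-x}\le1/(e\ln q)$. As $\lambda_t(g_t-\theta_t)=1-\eta$, Lemma~\ref{lem:dual} gives
\[
\frac1m\sum_t\lambda_t\big(g_t-F(z(\alpha n_t))\big)\ge1-\eta-\frac\alpha e\cdot\frac{q-1}{\ln q}-\frac{\alpha H}m-o(1).
\]
Choose $\eta$ small, $q$ close to $1$, and then $m$ large. The right side then tends to a positive constant. The $\lambda_t$ and $g_t$ do not depend on $N$, so the claim follows.
\end{proof}

\section{Unit Improvement Costs}\label{sec:unit}

With unit costs we can avoid the error term. A plan is now a sequence of steps, each improving one item. We allow idle and repeated steps, since removing them only helps. Write $f(k)=\OPT(k)$ for integers $k$, and scale the profits so that $f(1)=1$. Then $\pmax\le1$.

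We use two ways of buying an optimal solution for budget $k$. The first, from \cite{bdgh}, is {\it profit order}: improve its items by nonincreasing profit. After $m\le k$ steps, leaving out the items still to be improved gives profit at least $mf(k)/k$. In particular, $f(k)/k$ is nonincreasing and $f(k)\le k$ for $k\ge1$. The second way also uses what was bought earlier.

\begin{lemma}\label{lem:mix}
Suppose the improvements made so far allow profit at least $v$, and let $f(k)=v+sk$ with $k\ge1$ and $s\ge0$. Then there are $k$ further steps that reach profit at least $f(k)$, and profit at least $v-1+(m-1)s$ after $m$ of them, for $1\le m\le k$.
\end{lemma}

\begin{proof}
Regard the current weights as the unimproved ones. Let $X$ be a current packing of profit at least $v$. Let $S$ be an optimal solution for budget $k$, and let $R_k$ be its set of improved items. Let $P(R,b)$ be the feasible region of the LP relaxation with budget $b$ when only items of $R$ may be improved.

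We construct sets $R_k\supseteq\dots\supseteq R_1$ with $|R_m|\le m$ such that $P(R_m,m-1)$ has a point of profit at least $v+(m-1)s$. For $m=k$ take $\frac{k-1}kS+\frac1kX$. Given such a point $x$ for $m\ge2$, the point $\frac{m-2}{m-1}x+\frac1{m-1}X$ lies in $P(R_m,m-2)$ and has profit at least $v+(m-2)s$. Take an optimal vertex of this polytope. Only two constraints couple the items, so at most two items have fractional variables. If $m$ items were improved to a positive extent, the cost would exceed $m-2$. Hence at most $m-1$ are, and we let them form $R_{m-1}$.

Order the steps so that the first $m$ cover $R_m$. After $m$ steps, the resulting classic knapsack problem has fractional value at least $v+(m-1)s$. Rounding loses one item, of profit at most $1$.
\end{proof}

Call a sequence of $T$ steps {\it safe with value} $v\ge1$ if it has ratio $1/2$ at the budgets $0,\dots,T$, ends with profit at least $v$, and satisfies
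\begin{equation}\label{eq:safe}
f(t)\le2\max\{v,\sigma t\}\quad\text{for all }t\ge1,\qquad\text{where }\sigma=\frac{v-1}{T+1}.
\end{equation}

\begin{lemma}\label{lem:extend}
A safe sequence with value $v<\max f$ can be extended to a safe sequence with value $f(k)>v$, for some $k$.
\end{lemma}

\begin{proof}
Choose $k\ge1$ maximizing $s=(f(k)-v)/k$, and put $\tau=\min\{\sigma,s\}$. For all $t\ge1$ we have $f(t)\le v+st\le2\max\{v,st\}$. Together with \eqref{eq:safe}, this gives
\begin{equation}\label{eq:tau}
f(t)\le2\max\{v,\tau t\}.
\end{equation}
Append the $k$ steps of Lemma~\ref{lem:mix}. At budget $t=T+m$ the profit is at least $v$, and also at least
\[
v-1+(m-1)s=\sigma(T+1)+s(m-1)\ge\tau t.
\]
By \eqref{eq:tau}, ratio $1/2$ is maintained. The new value of $\sigma$ is $(\sigma(T+1)+sk)/(T+1+k)\ge\tau$, so \eqref{eq:tau} also gives \eqref{eq:safe} for the longer sequence.
\end{proof}

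\begin{lemma}\label{lem:start}
If $\max f>2$, a safe sequence exists.
\end{lemma}

\begin{proof}
Let $k_0$ be the least integer with $v_0:=f(k_0)>2$. Then $k_0\ge3$. Put $\delta=v_0/(2k_0-2)\le3/4$, and call $k\ge1$ {\it dense} if $f(k)\ge\delta k$. Note that $k_0$ is dense.

For dense $k$, let $A_k$ consist of a best single improvement, followed by an optimal solution for budget $k$ in profit order. After $t$ steps, $1\le t\le k+1$, its profit is at least $\max\{1,\delta(t-1)\}$. For $t<k_0$ we have $f(t)\le2$, and for $t\ge k_0$ we have $f(t)\le tv_0/k_0\le2\delta(t-1)$. So $A_k$ has ratio $1/2$ up to budget $k+1$. There are two cases.

(1.) Some dense $k$ has $f(k)>2v_0$. Use $A_k$ for the largest dense $k$, with $T=k+1$ and $v=f(k)>4$. Then $f(t)\le\max\{v,\delta t\}$ for all $t$. Moreover, $2(v-1)\ge v+2\ge\delta(k+2)$. Hence $2\sigma\ge\delta$, and \eqref{eq:safe} holds.

(2.) Otherwise $f(t)\le\max\{2v_0,\delta t\}$ for all $t$. Put $v=v_0$. Then $2(v-1)\ge v=\delta(2k_0-2)$, so \eqref{eq:safe} holds whenever $T\le2k_0-3$. If $k_0\ge4$, use $A_{k_0}$. If $k_0=3$, use only an optimal solution for budget $3$ in profit order. Its profit after $t\le3$ steps is at least $2t/3\ge f(t)/2$.
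\end{proof}

\begin{theorem}\label{thm:unit}
Every instance with unit costs has a plan of ratio $1/2$. There is an instance with unit costs in which no plan has ratio above $\sqrt{2/5}\approx0.632$.
\end{theorem}

\begin{proof}
If $\max f\le2$, a best single improvement suffices. Otherwise start with Lemma~\ref{lem:start} and apply Lemma~\ref{lem:extend} until the value is $\max f$. This process ends because $f$ takes finitely many values.

For the second claim, let $B=5$ and let all unimproved weights be $6$. Item $a$ has improved weight $5$ and profit $2$. Item $b$ has improved weight $3$ and profit $\sqrt{10}-2$. Five further items have improved weight $1$ and profit $1$. Then $\OPT(1)=2$, $\OPT(3)=\sqrt{10}$ and $\OPT(5)=5$. A plan of ratio above $\sqrt{2/5}$ must start with $a$. It must improve $b$ within three steps, since otherwise its profit at budget $3$ is $2$. At budget $5$ it has therefore improved at most three of the further items, and its profit is at most $\sqrt{10}=5\sqrt{2/5}$, a contradiction.
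\end{proof}

\section{A PTAS for the Best Plan}\label{sec:ptas}

Let $\rho^*$ be the supremum of the ratios of all plans for a given instance. We approximate it by guessing the large items in the history LP.

This LP is a relaxation for both kinds of improvement. In the discrete case, round every amount down to a level cost. In the continuous case, cap the amounts at $c_i^{j(i)}$. Then replace an amount $z$ between consecutive level costs $c<c'$ by $c'$ if $U<(z-c)/(c'-c)$, and by $c$ otherwise, using one uniform $U\in[0,1)$ for all stages. This preserves monotonicity, expected cost and expected weight.

To {\it fix} an item means to prescribe the stages at which it is packed and, in the discrete case, its levels. In the continuous case, we replace its amounts by their expectations after solving the LP. By convexity of $W_i$, no weight increases. In both cases, fixed items are not fractional when Lemma~\ref{lem:round} is applied.

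Throughout, $0<\eps<1/2$ is a constant.

\begin{lemma}\label{lem:one}
Given $P>0$, we can in polynomial time either certify that $\OPT(C)<P$ for all $C$, or find $z$ with $F(z)\ge(1-\eps)P$ such that $|z|\le C$ whenever $\OPT(C)\ge P$.
\end{lemma}

\begin{proof}
A minimal packing of profit at least $P$ has at most $\lceil3/\eps\rceil$ items of profit above $\eps P/3$. Try all ways of fixing that many or fewer such items as packed, and exclude the others. For each, minimize the cost in the one-stage history LP with weight at most $B$ and profit at least $P$. If all these LPs are infeasible, profit $P$ cannot be reached. Otherwise round the cheapest solution by Lemma~\ref{lem:round}.
\end{proof}

\begin{lemma}\label{lem:many}
Let $C_1\le\dots\le C_T$ and $Q_t=(1+\eps)^{t-1}Q_1$, where $Q_1\ge\pmax/400$. If some plan has $F(z(C_t))\ge Q_t$ for all $t$, then we can find in polynomial time a plan, together with packings, of profit at least $(1-2\eps)Q_t$ at each $C_t$.
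\end{lemma}

\begin{proof}
Choose $t_0\ge1$, depending only on $\eps$, with $3t\pmax\le\eps Q_t$ for all $t>t_0$. Call an item large if its profit exceeds $\eps Q_1/(3t_0)$. In the given plan, take a minimal packing of profit at least $Q_t$ at each stage. Let $G$ be the set of large items packed at some stage $t\le t_0$. Then
\[
|G|\le\gamma:=t_0\big\lceil3t_0(1+\eps)^{t_0}/\eps\big\rceil .
\]
Choose $t_1\ge t_0$, depending only on $\eps$, with $\gamma\pmax\le\eps Q_t$ for all $t>t_1$. After stage $t_1$, stop packing and improving the items of $G$. Each profit remains at least $(1-\eps)Q_t$.

There are now polynomially many ways to choose $G$ and fix its items. For each, we exclude the other large items from the packings of stages $t\le t_0$, and solve the history LP with bounds $C_t$, $B$ and $(1-\eps)Q_t$. At least one of these LPs is feasible. For $t\le t_0$ its solution has $\pi_t\le\eps Q_1/(3t_0)$. Hence Lemma~\ref{lem:round} loses at most $\eps Q_t$ at every stage.
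\end{proof}

\begin{theorem}\label{thm:ptas}
Suppose that the instance has unit costs, or that $w_i^0\le B$ for all $i$. Then a plan of ratio $(1-5\eps)\rho^*$ can be computed in polynomial time. In particular, for unit costs every constant ratio below $1/2$ is attained in polynomial time.
\end{theorem}

\begin{proof}
For unit costs, $\rho^*\ge1/2$ by Theorem~\ref{thm:unit}. If all items fit, then $F\ge\pmax$, and Theorem~\ref{thm:main} gives profit at least $0.22\,\OPT(C)$ whenever $\OPT(C)\ge100\pmax$. So $\rho^*\ge1/100$ in both cases. Budgets with $\OPT(C)<\pmax$ occur only for unit costs and $C<1$, where every plan is optimal.

Put $P_t=(1+\eps)^{t-1}\pmax$. Apply Lemma~\ref{lem:one} to $P_1,P_2,\dots$ until it first certifies that some $P_{T+1}$ cannot be reached. This happens for $T=O(\log(n+1)/\eps)$. Let $C_t$ be the least cost returned for any of $P_t,\dots,P_T$. The $C_t$ are nondecreasing, $\OPT(C_t)\ge(1-\eps)P_t$, and $C_t\le C$ whenever $\OPT(C)\ge P_t$.

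Run the algorithm of Lemma~\ref{lem:many} with $Q_t=\rho P_t$ for all powers $\rho\in[1/400,1]$ of $1-\eps$, and keep the plan for the largest successful $\rho$. Every such $\rho<(1-\eps)\rho^*$ is successful, so we get $\rho\ge(1-\eps)^2\rho^*$. If $P_t\le\OPT(C)<P_{t+1}$, then $t\le T$ and $C_t\le C$, and therefore
\[
F(z(C))\ge(1-2\eps)\rho P_t\ge\frac{(1-2\eps)(1-\eps)^2}{1+\eps}\,\rho^*\,\OPT(C)\ge(1-5\eps)\rho^*\,\OPT(C).\qedhere
\]
\end{proof}

\section{Extensions and Conclusion}\label{sec:end}

For small items, not knowing the improvement budget costs at most $18\%$ of the profit, and in the worst case at least $13.3\%$. The arguments have two further consequences.

\begin{itemize}
\item Lemma~\ref{lem:price} uses only the shape of $g$. Let $F\ge0$ be any nondecreasing concave function on $\R^n_{\ge0}$ for which $g(C)=\max_{|z|\le C}F(z)$ is piecewise linear and eventually constant. An example is the value of a maximum flow when capacities can be raised by bounded amounts at linear cost. Let $y(v)$ be an optimal investment for budget $k(v)$. At budget $K(u)$, invest $z=\int_{-\infty}^uy(v)\,dv$. Monotonicity and Jensen's inequality give $F(z)\ge F(\int_{u-1}^uy(v)\,dv)\ge V(u)$. So all these problems have plans of ratio $0.82$, with no error term.

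\item For a known budget, applying Lemma~\ref{lem:one} to geometrically spaced values of $P$ gives a PTAS for every variant of (iK). The technique is standard \cite{fc}, but it covers the multi-level continuous case, which \cite{gsss} lists as open.
\end{itemize}

Two constants remain to be determined. The best ratio for small items lies in $[0.82,\sqrt3/2]$, and we conjecture that it equals $\sqrt3/2$. The best ratio for unit costs and arbitrary items lies in $[1/2,\sqrt{2/5}]$.

\end{document}
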